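# Sharp conditions for a doubly robust test of a continuous treatment effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doss, Weng, Wang, Moscovice and Chantarat test whether a dose-response curve is flat by smoothing doubly robust pseudo-outcomes. Their limit theorem assumes a third-order entropy integral, a bandwidth of order $n^{-1/5}$, and a product of nuisance errors of order $o(n^{-9/20})$. We prove the Gaussian limit for the same test, without sample splitting, for all bounded universal Donsker nuisance classes and all bandwidths with $h\to0$ and $nh/\log n\to\infty$. We show that the Donsker condition cannot be weakened, and we find the exact threshold for the nuisance bias. The threshold has three regimes, and it shows that the original theorem is false as stated. A pairwise cross-fitted statistic attains the limit over the whole range originally claimed, with no complexity condition. A profiled statistic keeps its level with no product-rate condition, and loses no local power when both nuisance estimators are accurate.

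## 1 Introduction

We consider testing, from observational data, whether the mean outcome depends on the dose of a continuous treatment. Adjusting for confounders involves two nuisance functions, the outcome regression and the conditional density of the dose. A doubly robust test uses both, so that its bias is a product of their estimation errors.

Doss et al. (2024), henceforth DWWMC, base such a test on the integrated squared distance $T_n$ between a local linear fit and a constant. Their Theorem 3.1 states that $T_n$ is approximately $\mathcal N(b_{0h},V)$ under the null hypothesis. (We cite the arXiv version throughout and have not compared it with the journal text.) The theorem assumes $h\asymp n^{-1/5}$, uniform convergence of the nuisance estimators to their limits at rate $o_p(\sqrt h)$, a product error $o\{(n\sqrt h)^{-1/2}\}$, and an entropy condition $J_3<\infty$.

For classes with entropy of order $\varepsilon^{-p}$, the last condition means $p<2/3$. This excludes even monotone or Lipschitz functions of one variable. In their Remark 2.3, DWWMC raise the possibility of weakening it. We obtain the following results.

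1. **Complexity.** Universal Donsker classes suffice, so every $p<2$ is allowed. The bandwidth is almost unrestricted, and the estimators may approach their limits arbitrarily slowly in $L_2$, subject to a bound on the bias (Theorem 3.1). For symmetric convex regression classes depending only on the confounders, the Donsker condition is also necessary (Theorem 3.2).
2. **Bias.** For each $p$, we find the largest bias that the test tolerates (Theorems 3.1 and 3.3). When $h\asymp n^{-1/5}$, the rate stated by DWWMC is correct exactly when $p\le2/9$. We give an example that satisfies all their assumptions and in which a true null is rejected with probability tending to one.
3. **The full range.** Leaving out two folds at a time gives the claimed limit under strictly weaker hypotheses than theirs, with no loss of local power (Theorem 3.4). Ordinary two-fold cross-fitting does not.
4. **No product rate.** Minimizing the statistic near the nuisance estimates gives a test that is valid when either model is correct (Theorem 3.5).

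The main tool is a bound for bilinear Gaussian forms in terms of first-order Gaussian widths (Lemma A.2). It takes the place of entropy inequalities for higher-order U-processes.

Section 2 gives the statistics and assumptions, and Section 3 the results. The appendices contain the proofs.

### 1.1 Literature on nonparametric hypothesis testing

The statistic and its wild bootstrap descend from Härdle and Mammen (1993). Normal limits for quadratic forms are classical (Rotar', 1979; de Jong, 1987), and optimal separation rates are due to Ingster (1993). Escanciano (2026) and Sun and Dubey (2026) study orthogonal tests with estimated nuisances, the latter also without sample splitting. They use a fixed reproducing kernel, whereas our kernel shrinks and the mean of $T_n$ diverges.

The link between universal Donsker classes and Gaussian widths is known; see Dudley (1987) and Giné and Zinn (1991). Lemma A.2 is related to the chaos bounds of Krahmer, Mendelson and Rauhut (2014) and the Gaussian chain rule of Maurer (2016). Optimizing a test over a nuisance confidence set is an idea of Berger and Boos (1994).

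### 1.2 Literature on continuous treatment effects

The pseudo-outcome is due to Kennedy et al. (2017). Westling (2022) and Hudson et al. (2024) test flatness through integral transforms of the curve. Takatsu and Westling (2025) construct confidence bands under entropy conditions.

The closest later work is Ham, Wu and Cui (2026). In the more general proximal setting, they derive null and local-alternative limits for a cross-fitted test under moment and product-rate conditions. Removing entropy assumptions by splitting is therefore not new. Our Theorems 3.1, 3.2 and 3.5 concern full-sample fits. Theorems 3.3 and 3.4 show that the tolerable bias depends on how the sample is split; we make no claim about the particular rate conditions of Ham et al. The pairwise scheme comes from the work of Escanciano and Terschuur (2022) on U-statistic estimators.

For root-$n$ estimable parameters, Benkeser et al. (2017) and van der Laan, Luedtke and Carone (2024) obtain inference with one inconsistent nuisance estimator by other means.

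## 2 Setup and method

### 2.1 Notation, data and setup

We observe $n$ independent copies of $Z=(L,A,Y)$, with confounders $L\in\mathbb R^d$, dose $A\in[0,1]$ and outcome $Y$. Put $X=(L,A)$ and $\mathbf A=(A_1,\dots,A_n)$. Let $P_L$ be the law of $L$, $\varpi_0$ the density of $A$, $\pi_0(l,a)$ its conditional density given $L=l$, and $\mu_0(x)=E(Y\mid X=x)$. With $\theta_0(a)=EY^a$, the null hypothesis is
$$H_0:\ t\equiv0,\qquad\text{where } t(a)=\theta_0(a)-E\theta_0(A).$$

We identify a function with its vector of values at the sample. The Euclidean norm is $|\cdot|$, the empirical norm is $\|\cdot\|_n=n^{-1/2}|\cdot|$, and $\|\cdot\|_2$ is the $L_2(P)$ norm. Also $\|\phi\|_a^2=\int\phi^2(l,a)\,dP_L(l)$. The empirical measure and process are $\mathbb P_n$ and $\mathbb G_n$. Constants $c_0,C>0$ may change from line to line. Suprema over nuisance classes are assumed measurable.

### 2.2 Proposed methods

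For $\eta=(\pi,\mu)$, define
$$\hat\xi_i(\eta)=\frac{Y_i-\mu(X_i)}{\pi(X_i)}\,\frac1n\sum_k\pi(L_k,A_i)+\frac1n\sum_k\mu(L_k,A_i),\qquad \hat e_i(\eta)=\hat\xi_i(\eta)-\mathbb P_n\hat\xi(\eta).$$
Let $\xi_\eta$ be the pseudo-outcome with the averages over $k$ replaced by $P_L$-integrals, and put $\varpi_\pi(a)=\int\pi(l,a)\,dP_L(l)$. Then $\xi_\eta=\theta_0(A)+\beta_\eta(A)+\epsilon_\eta$, where $E(\epsilon_\eta\mid A)=0$ and
$$\beta_\eta(a)=\int(\mu_0-\mu)(l,a)\Big\{\frac{\pi_0(l,a)\varpi_\pi(a)}{\pi(l,a)\varpi_0(a)}-1\Big\}dP_L(l).\tag{2.1}$$
Under the bounds assumed below,
$$|\beta_\eta(a)|\le C\|\pi-\pi_0\|_a\|\mu-\mu_0\|_a.\tag{2.2}$$
In particular, $\|\beta_{\hat\eta}\|_\infty\le Cr_n^\infty s_n^\infty$, where $r_n^\infty=\sup_a\|\hat\pi-\pi_0\|_a$ and $s_n^\infty=\sup_a\|\hat\mu-\mu_0\|_a$.

Let $K_h=K(\cdot/h)/h$, $\mathbf g_{ia}=(1,(A_i-a)/h)^\top$ and $\hat D_a=n^{-1}\sum_i\mathbf g_{ia}\mathbf g_{ia}^\top K_h(A_i-a)$. The local linear weights $\omega_i(a)=n^{-1}(1,0)\hat D_a^{-1}\mathbf g_{ia}K_h(A_i-a)$ sum to one. Put
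$$M_{ij}=n\sqrt h\int_0^1\omega_i(a)\omega_j(a)w(a)\,da,$$
and let $N$ be $M$ with its diagonal set to zero.

**The original test.** With $\hat e=\hat e(\hat\eta)$, the statistic of DWWMC is
$$T_n=\hat e^\top M\hat e=B_n+U_n,\qquad B_n=\sum_iM_{ii}\hat e_i^2,$$
where $U_n=U_n(\hat\eta)$ and $U_n(\eta)=\hat e(\eta)^\top N\hat e(\eta)$. Their wild bootstrap computes $T_n^*$ from the responses $\mathbb P_n\hat\xi+\zeta_i\hat e_i$, with independent Rademacher signs $\zeta_i$. Let $\hat c_\alpha$ be the conditional $1-\alpha$ quantile of $T_n^*-B_n$. Their test rejects exactly when $U_n>\hat c_\alpha$.

**The pairwise cross-fitted test.** Split the indices into a fixed number, at least three, of nearly equal folds. For each union $I$ of two folds, fit $\hat\eta_I$ outside $I$ and compute $\hat e^I=\hat e(\hat\eta_I)$ from the subsample $I$. Assign each pair $\{i,j\}$, by a fixed rule, to one union $I(i,j)$ containing it. Set
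$$U_n^\times=\sum_{i\ne j}N_{ij}\,\hat e_i^{I(i,j)}\hat e_j^{I(i,j)}.$$
The bootstrap version multiplies each summand by $\zeta_i\zeta_j$.

**The profiled test.** Given model classes $\mathcal F_\pi,\mathcal F_\mu$ and a radius $\delta_n\to0$, reject when $U_n^\circ>\hat c_\alpha$, where
$$U_n^\circ=\min\Big\{\inf_{\pi\in\mathcal F_\pi:\,\|\pi-\hat\pi\|_n\le\delta_n}U_n(\pi,\hat\mu),\ \inf_{\mu\in\mathcal F_\mu:\,\|\mu-\hat\mu\|_n\le\delta_n}U_n(\hat\pi,\mu)\Big\}.$$

### 2.3 Assumptions

Assumptions I, D and E(A) are in force throughout.

**Assumption I.** Consistency and ignorability hold, and $c_0\le\pi_0\le C$. Thus $\theta_0(a)=\int\mu_0(l,a)\,dP_L(l)$.

**Assumption D.** $E(Y^2\mid X)\le C$.

**Assumption E(A).**

1. $h\to0$ and $nh/\log n\to\infty$.
2. $K$ is a continuous symmetric density supported in $[-1,1]$, and $w\ge0$ is continuous.
3. The estimators lie in $\mathcal H=\{(\pi,\mu):c_0\le\pi\le C,\ |\mu|\le C\}$, and $\|\hat\eta-\bar\eta\|_2\to_p0$ for a fixed $\bar\eta\in\mathcal H$.
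4. With $\bar\epsilon=\epsilon_{\bar\eta}$, $\sigma^2(a)=E(\bar\epsilon^2\mid A=a)$ and $K^{(j)}$ the $j$-fold convolution of $K$,
$$V=2K^{(4)}(0)\int_0^1(\sigma^2w/\varpi_0)^2\,da>0.$$

To cover local alternatives, the law of $Y$ given $X$ may depend on $n$. In that case we require $Y^2$ to be uniformly integrable and $\sigma^2$ to converge in $L_1$, and the limit is used in $V$. The law of $X$ is fixed.

A class is *universal Donsker* if it is $Q$-Donsker for every probability measure $Q$.

**Assumption E(B).** $\hat\eta$ and $\bar\eta$ lie in $\mathcal F_\pi\times\mathcal F_\mu\subset\mathcal H$, and both classes are universal Donsker.

We say that the classes have *exponent* $p\in(0,2)$ if their log covering numbers in $L_2(Q)$ are at most $C\varepsilon^{-p}$ for all $Q$. Any such bound, or merely a finite ordinary entropy integral $J_1$, makes a bounded class universal Donsker (van der Vaart and Wellner, 1996, henceforth VW, Theorem 2.5.2). Hölder smoothness above $(d+1)/2$ on a cube therefore suffices, whereas $J_3<\infty$ needs smoothness above $3(d+1)/2$.

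## 3 Main results

Let $W_n=\bar\epsilon^\top N\bar\epsilon$ and $\Lambda_n=n\sqrt h\|t\|_2^2$. A statistic has the *oracle property* if it equals
$$W_n+t^\top Nt+o_p(1+\Lambda_n^{1/2}).$$
By Lemmas B.1 and B.2, such a statistic converges in law to $\mathcal N(0,V)$ under $H_0$. If $t=(n\sqrt h)^{-1/2}g$ for a fixed bounded $g$, it converges to $\mathcal N(\int g^2w,V)$.

We call a bootstrap *valid* if its quantiles are $O_p(1)$ and its conditional law tends to $\mathcal N(0,V)$ in probability whenever $\|t\|_2\to0$. Define
$$\rho_n^*=\min\Big[(n\sqrt h)^{-1/2},\ \max\big\{n^{-1/2},\,(nh)^{-1/(2-p)}\big\}\Big].$$

**Theorem 3.1.** *Let E(B) hold, together with one of the following:*

*(a) $\|\beta_{\hat\eta}\|_n=o_p(n^{-1/2})$;*

*(b) the classes have exponent $p$, and $\|\beta_{\hat\eta}\|_\infty=o_p(\rho_n^*)$.*

*Then $U_n=T_n-B_n$ has the oracle property and the bootstrap $T_n^*-B_n$ is valid. In particular, the test has asymptotic size exactly $\alpha$.*

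*Suppose in addition that the law is fixed and satisfies $H_0$, $E|Y|^3<\infty$, $\varpi_0$ and $w$ are Lipschitz, $nh^2\to\infty$, and $\|\hat\eta-\bar\eta\|_\infty=o_p(\sqrt h)$. Then*
$$T_n-b_{0h}\Rightarrow\mathcal N(0,V),\qquad b_{0h}=h^{-1/2}K^{(2)}(0)\int_0^1\sigma^2w/\varpi_0\,da.$$

The additional conditions serve only to replace $B_n$ by a constant, which the test does not require.

*Proof outline.* Lemma A.2 shows that $\epsilon_\eta^\top N\epsilon_\eta$ is asymptotically equicontinuous in $\eta$. The averages over $L_k$ are controlled by applying the Donsker property at each dose separately. The one remaining term is $2\beta_{\hat\eta}^\top N\epsilon_{\hat\eta}$, which measures how far the bias aligns with the noise. For a bias of size $\rho$, its worst-case order is $\min(\sqrt n\rho,\sqrt{nh}\,\rho^{1-p/2})$. Appendices C and D give the details.

Next we show that E(B) cannot be weakened, even when there is no bias.

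**Theorem 3.2.** *Let $\mathcal G$ be a uniformly bounded, convex, symmetric, pointwise measurable class of functions of $l$. Let $L\sim Q$, $A$ uniform and $Y$ standard normal be independent, and take $\hat\pi=\pi_0\equiv1$. The following are equivalent:*

*(i) $\mathcal G$ is universal Donsker;*

*(ii) $U_n\Rightarrow\mathcal N(0,V)$ for every $Q$ and every estimator $\hat\mu\in\mathcal G$ with $\|\hat\mu-\mu_0\|_2\to_p0$.*

The threshold $\rho_n^*$ is also exact.

**Theorem 3.3.** *Let $0<p<2$, $w\equiv1$, and $h\asymp n^{-\nu}$ with $0<\nu<1$. There are a fixed null law and classes of exponent $p$ with the following property. If $\rho_n\to0$ and $\liminf\rho_n/\rho_n^*>0$, then some estimator satisfies E(A) and E(B), has $\hat\pi=\bar\pi$ and $\|\hat\mu-\mu_0\|_\infty=\|\beta_{\hat\eta}\|_\infty\le\rho_n$, and gives*
$$\liminf P(U_n>\hat c_\alpha)>\alpha.$$
*If $\rho_n/\rho_n^*\to\infty$, then $U_n\to_p\infty$ and the rejection probability tends to one. The same conclusions hold when the sample is halved and the $\hat\mu$ used in $\hat\xi_i$ is fitted on the half not containing $i$.*

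**Remark 3.1.** For $h\asymp n^{-1/5}$,
$$\rho_n^*\asymp\begin{cases}n^{-9/20},&p\le2/9,\\ n^{-4/(10-5p)},&2/9\le p\le2/5,\\ n^{-1/2},&p\ge2/5.\end{cases}$$
Take $p=2/5$ and $\rho_n=n^{-19/40}$. The example in Appendix F then meets every assumption of Theorem 3.1 of DWWMC, and even has $J_4<\infty$. The last part of Appendix D gives $B_n=b_{0h}+o_p(1)$, so $T_n-b_{0h}\to_p\infty$, contrary to that theorem. The gap is in their Lemma E.4, where the covering numbers of a localized class at scale $\varepsilon\delta_n$ are bounded by those of the whole class at scale $\varepsilon$.

Pairwise cross-fitting restores the full range. The hypotheses below follow from those of DWWMC, applied to the training samples.

**Theorem 3.4.** *Suppose each $\hat\eta_I$ satisfies E(A).3 with the same $\bar\eta$, and $\|\beta_{\hat\eta_I}\|_2=o_p\{(n\sqrt h)^{-1/2}\}$. Then $U_n^\times$ has the oracle property and its bootstrap is valid. Assumption E(B) is not needed.*

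Finally, we remove the product-rate condition.

**Theorem 3.5.** *Let E(B) hold.*

*(i) Suppose that $\mu_0\in\mathcal F_\mu$ and $P(\|\hat\mu-\mu_0\|_n\le\delta_n)\to1$, or that the same holds for $\pi$. Then $\limsup P(U_n^\circ>\hat c_\alpha)\le\alpha$ under $H_0$. The rejection probability tends to one under every fixed alternative with $\int t^2w>0$.*

*(ii) If $\delta_n=O(n^{-1/4})$ and $r_n^\infty,s_n^\infty=o_p(n^{-1/4})$, then $U_n^\circ$ has the oracle property and the bootstrap is valid.*

**Remark 3.2.** Part (i) allows one estimator to be inconsistent and the other to converge at any known rate. The test may then be conservative, and we do not claim oracle local power. Theorems 3.2 and 3.3 are worst-case statements, so a particular learning algorithm may tolerate more.

**Remark 3.3.** Suppose $w\ge c_0$ and $|\theta_0''|\le C$. Lemma B.1 gives $|\sum_i\omega_i(a)t(A_i)-t(a)|\le Ch^2$, so $t^\top Nt\ge\{c_0-o_p(1)\}\Lambda_n-Cnh^{9/2}$. With the newly permitted bandwidth $h\asymp n^{-2/9}$, the oracle property gives power tending to one whenever $n^{4/9}\|t\|_2\to\infty$. This is Ingster's rate for unconfounded regression.

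## Appendix A. Empirical process lemmas

Let $\gamma,\gamma'$ be independent standard normal vectors. We use the Sudakov–Fernique inequality in the following form, which we call *comparison*. If $|x_s-x_{s'}|^2\le|y_s-y_{s'}|^2+|z_s-z_{s'}|^2$ for all indices $s,s'$, then
$$E\sup_s\gamma^\top x_s\le E\sup_s\gamma^\top y_s+E\sup_s\gamma^\top z_s.$$
Absolute values are handled by $E\sup_s|\gamma^\top x_s|\le2E\sup_s\gamma^\top x_s+\inf_s|x_s|$.

Let $R(\mathcal F)$ be the supremum of $E\sup_{f\in\mathcal F}|\sum_i\gamma_ic_if(x_i)|$ over all finite sequences $(x_i)$ and unit vectors $c$.

**Lemma A.1.** *A uniformly bounded universal Donsker class has $R(\mathcal F)<\infty$.*

*Proof.* Let $G(Q)$ be the expected supremum over $\mathcal F$ of the isonormal process on $L_2(Q)$. It is finite, because the class is bounded and the $Q$-Brownian bridge has bounded paths. If $R(\mathcal F)=\infty$, there are finitely supported $Q_m$ with $G(Q_m)\ge2^m$. For $Q=\sum_{m\ge1}2^{-m}Q_m$, comparison gives $G(Q)\ge2^{-m/2}G(Q_m)\to\infty$, a contradiction. ∎

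For $S\subset\mathbb R^n$, put $G_S(c)=E\sup_{s\in S}\sum_i\gamma_ic_is_i$ and $G_S=G_S(\mathbf 1/\sqrt n)$.

**Lemma A.2.** *Let $S,S'\subset[-1,1]^n$ satisfy $E\sup_{s\in S\cup S'}|\sum_i\gamma_ic_is_i|\le R|c|$ for all $c$, where $R\ge1$. For a matrix $D$, put*
$$\Gamma(D)=E\sup_{s\in S,\,s'\in S'}\sum_{i,j}D_{ij}\gamma_i\gamma_j's_is_j'.$$
*Then $\Gamma(D)\le CR^2(\sum D_{ij}^2)^{1/2}$. If every row and column of $D$ has norm at most $n^{-1/2}$, then*
$$\Gamma(D)\le CR^{3/2}(G_S+G_{S'})^{1/2}.$$

*Proof.* Put $y_i(s')=\sum_jD_{ij}\gamma_j's_j'$, $c_i=\sup_{s'}|y_i(s')|$ and $c'=D^\top\gamma$. We have
$$\sum_i\{s_iy_i(s')-\tilde s_iy_i(\tilde s')\}^2\le2\sum_ic_i^2(s_i-\tilde s_i)^2+2|y(s')-y(\tilde s')|^2.$$
Apply comparison given $\gamma'$, and exchange the order of integration in the second term. This gives
$$\Gamma(D)\le\sqrt2\,EG_S(c)+\sqrt2\,EG_{S'}(c').$$
Gaussian concentration gives $(Ec_i^4)^{1/4}\le CR|D_{i\cdot}|$, and clearly $(Ec_j'^4)^{1/4}\le C|D_{\cdot j}|$. The first claim follows.

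For the second, split $c$ according to whether $|c_i|\le\lambda/\sqrt n$. Use comparison on the small coordinates and the hypothesis on the rest:
$$G_S(c)\le\lambda G_S+R\lambda^{-1}\Big(n\sum_ic_i^4\Big)^{1/2}.$$
The same holds for $S'$ and $c'$. Thus $\Gamma(D)\le C\{\lambda(G_S+G_{S'})+R^3/\lambda\}$, and we optimize over $\lambda>0$. ∎

## Appendix B. Local polynomial lemmas and the oracle statistic

Call a matrix *admissible* if it is a symmetric function of $\mathbf A$, has zero diagonal, and satisfies
$$\max_i\sum_j|N_{ij}|\le C\sqrt h,\qquad\max_i\sum_jN_{ij}^2\le C/n.$$
Its operator norm is then at most $C\sqrt h$. Put $q=w/\varpi_0^2$, $1_{ij}=1\{|A_i-A_j|\le2h\}$ and
$$M^0_{ij}=(n\sqrt h)^{-1}q(A_i)K^{(2)}\{(A_i-A_j)/h\}.$$

**Lemma B.1.** *(a) For fixed $\kappa>0$, with probability tending to one, every interval $J\subset[0,1]$ of length $|J|\ge\kappa h$ contains between $c_0n|J|$ and $Cn|J|$ doses.*

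*(b) On an $\mathbf A$-measurable event of probability tending to one, $|\omega_i(a)|\le C(nh)^{-1}1\{|A_i-a|\le h\}$ and*
$$\sum_j1_{ij}\le Cnh,\qquad|M_{ij}|\le\frac{C1_{ij}}{n\sqrt h},\qquad|M_{ij}-M_{ij}^0|\le\frac{Cz_i1_{ij}}{n\sqrt h}.$$
*Here the $z_i\ge0$ are functions of $\mathbf A$ with average $\bar z=o_p(1)$. If $\varpi_0$ and $w$ are Lipschitz, then $\bar z=O_p\{(nh)^{-1/2}+h\}$.*

*(c) For fixed bounded $g(a)$, $g^\top Ng/(n\sqrt h)\to_p\int g^2w$. Also $2\sum N_{ij}^2\sigma^2(A_i)\sigma^2(A_j)\to_pV$.*

From now on we set $M=0$ outside the event in (b), so that $N$ is admissible.

*Proof.* Part (a) follows from Chernoff's bound and a union bound over a grid of mesh about $\kappa h/4$.

For (b), choose an interval $J_0$ on which $K\ge c_0$. For each $a$, one of the intervals $a\pm hJ_0$ lies in $[0,1]$. By (a), each of its outer thirds contains at least $c_0nh$ doses. Hence
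$$\det\hat D_a=\frac1{2n^2}\sum_{i,j}K_h(A_i-a)K_h(A_j-a)\Big(\frac{A_i-A_j}h\Big)^2\ge c_0.$$
The entries of $\hat D_a$ are bounded by (a). This proves the bounds on $\omega_i$ and $M_{ij}$.

Let $d(a)=\|\hat D_a-\varpi_0(a)\operatorname{diag}(1,\int u^2K)\|$, and extend $d,q,\varpi_0$ by zero outside $[0,1]$. In $M_{ij}$, first replace each $\omega_i(a)$ by $K_h(A_i-a)/\{n\varpi_0(a)\}$, and then replace $q(a)$ by $q(A_i)$. This gives the last bound, with
$$z_i=h^{-1}\int_{|a-A_i|\le h}\{d(a)+|q(a)-q(A_i)|\}\,da.$$
By (a), the first term contributes at most $C\int d$ to $\bar z$. A bias and variance calculation then shows that $\bar z$ is of stochastic order
$$(nh)^{-1/2}+\sup_{|u|\le h}\int\{|\varpi_0(a+u)-\varpi_0(a)|+|q(a+u)-q(a)|\}\,da.$$
The supremum tends to zero by continuity of translation in $L_1$, and is $O(h)$ in the Lipschitz case.

In (c), replacing $M$ by $M^0$ costs $O(\bar z)$. If $\sigma^2$ depends on $n$, replacing it by its limit costs $o_p(1)$. The resulting U-statistics have variance $O\{n^{-1}+(n^2h)^{-1}\}$. Their means converge to the stated limits by continuity of translation, since $\int K^{(2)}=1$ and $\int(K^{(2)})^2=K^{(4)}(0)$. ∎

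Put $F=1+|Y|$ and $\lambda(\tau)=\sup_nEF^21\{F>\tau\}$, which tends to zero as $\tau\to\infty$. Let $W^*(e)=\sum N_{ij}\zeta_i\zeta_je_ie_j$.

**Lemma B.2.** *(a) $W_n\Rightarrow\mathcal N(0,V)$. The conditional law of $W^*(\bar\epsilon)$ has the same limit in probability.*

*(b) Let $N$ be any admissible matrix, and suppose $\max_i|e_i|/F_i\le C$ with probability tending to one. Then $W^*(e)$ has conditional variance $O_p(1)$. If $\|e-\bar\epsilon\|_n\to_p0$, then $W^*(e)-W^*(\bar\epsilon)$ has conditional variance $o_p(1)$.*

*Proof.* For vectors $x,y$ dominated by $CF$,
$$\sum N_{ij}^2(x_ix_j-y_iy_j)^2\le C\sum N_{ij}^2(x_i-y_i)^2F_j^2.\tag{B.1}$$
The terms with $F_j\le\tau$ contribute at most $C\tau^2\|x-y\|_n^2$. Conditioning on $\mathbf A$ shows that the others are bounded by a variable with mean at most $C\lambda(\tau)$. Taking $x=e$, and $y=0$ or $y=\bar\epsilon$, proves (b).

For (a), first let $N$ be fixed, and let the $x_i$ be independent, centered and uniformly bounded. For $\varphi$ with bounded third derivative,
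$$|E\varphi(x^\top Nx)-E\varphi(\sqrt v\gamma_1)|\le C\sqrt h,\qquad v=\operatorname{Var}(x^\top Nx).\tag{B.2}$$
To see this, replace the $x_i$ one at a time by normal variables of the same variance. By Taylor expansion, each replacement costs $O\{E|(Nx)_i|^3\}=O(n^{-3/2})$. The resulting form has the law of $\sum_k a_k(\gamma_k^2-1)$ with $\sum|a_k|^3\le C\sqrt h$. A second round of replacements proves (B.2).

Let $\epsilon^\tau$ be $\bar\epsilon1\{F\le\tau\}$, centered given $A$. With $x=\bar\epsilon$ and $y=\epsilon^\tau$, the right side of (B.1) has mean at most $C\lambda(\tau)$. Truncation therefore changes $W_n$ and $W^*(\bar\epsilon)$ by $O\{\lambda(\tau)\}$ in mean square.

By Lemma B.1(c), the variance $v_\tau$ of the truncated $W_n$, given $\mathbf A$, is $V+O_p\{\lambda(\tau)^{1/2}\}+o_p(1)$. The bootstrap variance of $W^*(\epsilon^\tau)$ has mean $v_\tau$ given $\mathbf A$, and changes by at most $C_\tau/n$ when one coordinate changes. It is therefore $v_\tau+o_p(1)$, by the Efron–Stein inequality. Apply (B.2) conditionally, let $n\to\infty$, and then let $\tau\to\infty$. ∎

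## Appendix C. A uniform expansion

**Proposition C.1.** *Let $\mathcal E_n\subset\mathcal H$ be nonrandom sets containing $\bar\eta$, with $\sup_{\mathcal E_n}\|\eta-\bar\eta\|_2\to0$. Suppose either that $\mathcal E_n\subset\mathcal F_\pi\times\mathcal F_\mu$ as in E(B), or that each $\mathcal E_n$ has at most two elements. Let $N$ be any admissible matrix and $\tilde\eta$ any random element of $\mathcal E_n$. Then $\|\epsilon_{\tilde\eta}-\bar\epsilon\|_n=o_p(1)$, $|N\epsilon_{\tilde\eta}|=O_p(1)$, and*
$$\|\hat e(\tilde\eta)-\epsilon_{\tilde\eta}-t\|_n\le2\|\beta_{\tilde\eta}\|_n+O_p(n^{-1/2}).\tag{C.1}$$
*If $\sqrt h|\beta_{\tilde\eta}|^2=o_p(1)$, then*
$$\hat e(\tilde\eta)^\top N\hat e(\tilde\eta)=\bar\epsilon^\top N\bar\epsilon+t^\top Nt+2\beta_{\tilde\eta}^\top N\epsilon_{\tilde\eta}+o_p(1+\Lambda_n^{1/2}).\tag{C.2}$$

*Proof.* All suprema are over $\mathcal E_n$. Put $r_\eta=(Y-\mu)/\pi$ and $g_\eta=\varpi_\pi r_\eta/F$. Then $\epsilon_\eta=Fg_\eta-E(Fg_\eta\mid A)$.

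**Step 1 (linear terms).** Let $\phi$ stand for $\pi-\bar\pi$ or $\mu-\bar\mu$. These classes have bounded $R$ by Lemma A.1, and
$$E\sup\Big|n^{-1/2}\sum_i\gamma_i\phi(X_i)\Big|\to0\tag{C.3}$$
by the Donsker property and the multiplier inequality (VW, Lemmas 2.3.11 and 2.9.1). Both facts are immediate for two-element sets.

The limit (C.3) also holds at the points $(L_i',A_i)$, where the $L_i'\sim P_L$ are independent of the data. Indeed, the classes are Donsker for this law too, and its $L_2$ norm is equivalent to $\|\cdot\|_2$ by Assumption I. Jensen's inequality transfers both facts to $\varpi_\pi-\varpi_{\bar\pi}$.

The function $g_\eta$ is bounded and Lipschitz in the values $(\pi,\mu,\varpi_\pi)$, uniformly in $Y$. By comparison, $R(\{g_\eta\})\le C$, and (C.3) holds for $g_\eta-g_{\bar\eta}$.

The expected absolute supremum of a Gaussian process dominates a multiple of its largest standard deviation. Using also Jensen's inequality and truncation of $F$, we obtain
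$$\sup\|\phi\|_n\to_p0,\qquad\sup\frac1n\sum_i\|\phi\|_{A_i}^2\to_p0,\qquad\sup\|\epsilon_\eta-\bar\epsilon\|_n\to_p0.\tag{C.4}$$
For $\mathbf A$-measurable $c$, symmetrization gives
$$E\big(\sup|c^\top\epsilon_\eta|\ \big|\ \mathbf A\big)\le CE\Big\{\Big(\sum_ic_i^2F_i^2\Big)^{1/2}\ \Big|\ \mathbf A\Big\}\le C|c|.\tag{C.5}$$

**Step 2 (the quadratic term).** We claim that
$$E\sup_{\eta,\eta'}|(\epsilon_\eta-\bar\epsilon)^\top N\epsilon_{\eta'}|\to0.\tag{C.6}$$
Condition on $\mathbf A$, and let $(Z_j')$ be a conditionally independent copy of the sample. By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), the expected supremum of $|\sum_{i\ne j}f_{ij}(Z_i,Z_j)|$ is at most a constant times that of $|\sum_{i\ne j}f_{ij}(Z_i,Z_j')|$. Now symmetrize in each sample. This bounds the left side of (C.6) by $CE\Gamma(D)$, where $D_{ij}=N_{ij}F_iF_j'$ and, up to constant scaling,
$$S=\{\pm((g_\eta-g_{\bar\eta})(Z_i))_i\},\qquad S'=\{(g_\eta(Z_j'))_j\}.$$
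Step 1 gives $EG_S\to0$. It also gives $EG_{S'}\to0$, since $G_{S'}$ is unchanged by translating $S'$.

Split $D$ into the entries with $F_i,F_j'\le\tau$ and the rest. The first part has row and column norms at most $C\tau^2n^{-1/2}$. The squared entries of the second have expected sum at most $C\lambda(\tau)$. The two bounds of Lemma A.2 give
$$E\Gamma(D)\le C\tau^2(EG_S+EG_{S'})^{1/2}+C\lambda(\tau)^{1/2}.$$
This proves (C.6).

The off-diagonal part of $N^2$ is also admissible, and the diagonal entries of $N^2$ are at most $C/n$. Hence (C.4) and (C.6) imply
$$\sup|\epsilon_\eta^\top N\epsilon_\eta-\bar\epsilon^\top N\bar\epsilon|\to_p0,\qquad\sup|N(\epsilon_\eta-\bar\epsilon)|\to_p0.\tag{C.7}$$
Since $E|N\bar\epsilon|^2\le C$, we also have $\sup|N\epsilon_\eta|=O_p(1)$.

**Step 3 (averaging over confounders).** Put $\Delta_f(a)=n^{-1}\sum_kf(L_k,a)-\int f(l,a)\,dP_L(l)$ and
$$v_\eta=\hat\xi(\eta)-\xi_\eta=r_\eta\Delta_\pi+\Delta_\mu,\qquad\bar v=v_{\bar\eta}.$$
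We show that
$$|\bar v|=O_p(1),\qquad\sup|v_\eta-\bar v|=o_p(1),\qquad\bar v^\top N\bar\epsilon=o_p(1).\tag{C.8}$$

Given $Z_i$, the process $\sqrt n\Delta_f(A_i)$ is a centered empirical process in the other observations, up to $O(n^{-1/2})$. Symmetrization, the bound on $R$ and bounded differences show that its supremum has bounded conditional fourth moment. The variables
$$H_i=nF_i^2\sup\{\Delta_\pi(A_i)^2+\Delta_\mu(A_i)^2\}$$
are therefore uniformly integrable over $i$ and $n$. This gives the first claim.

For the second claim, write
$$v_\eta-\bar v=(r_\eta-r_{\bar\eta})\Delta_{\bar\pi}+r_\eta\Delta_{\pi-\bar\pi}+\Delta_{\mu-\bar\mu}.$$
The first vector has squared norm at most $Cn^{-1}\sum_iH_i\{(\pi-\bar\pi)^2+(\mu-\bar\mu)^2\}(X_i)$. This is uniformly $o_p(1)$, by (C.4) and uniform integrability.

It remains to bound $\sum_iF_i^2\Delta_\phi(A_i)^2$. By (C.4), we can choose $\kappa_n\to0$ so that the fraction of indices with $\|\phi\|_{A_i}>\kappa_n$ is uniformly $o_p(1)$. These indices contribute $o_p(1)$, again by uniform integrability. The supremum of the contribution of the others has mean at most $C\int_0^1\Psi_n(a)\,da+C/n$, where
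$$\Psi_n(a)=E\sup\{|\mathbb G_{n-1}\phi(\cdot,a)|^2:\|\phi\|_a\le\kappa_n\}.$$
The classes are Donsker under the law of $(L,a)$, for each fixed $a$. With the fourth-moment bound, this gives $\Psi_n(a)\to0$ and $\Psi_n\le C$. For two-element sets, $\Psi_n\le\kappa_n^2$. Dominated convergence proves the second claim.

For the third claim, consider $\sum_{i,j}N_{ij}\bar\epsilon_jr_i\Delta_f(A_i)$, where $(r,f)$ is $(r_{\bar\eta},\bar\pi)$ or $(1,\bar\mu)$. Work conditionally on $\mathbf A$. Split $r_i=r_i'+r_i''$ into its bounded mean and its centered part. Similarly write $\Delta_f(A_i)=\bar\Delta_i+n^{-1}\sum_kb_{ik}$, where $\bar\Delta_i$ is the conditional mean and $b_{ik}$ is a bounded centered function of $Z_k$. By Jensen's inequality, $E|\bar\Delta|^2\le C$ unconditionally. Products of centered factors with different index sets are orthogonal, which gives the following bounds.

- The terms containing $\bar\Delta$ have conditional second moment at most $C(h+n^{-1})|\bar\Delta|^2$.
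- The terms with $k\in\{i,j\}$ have absolute mean at most $Cn^{-1}\sum|N_{ij}|\le C\sqrt h$.
- For distinct $i,j,k$, the terms containing $r'$ have second moment at most $Cn^{-2}\sum_{j,k}(\sum_i|N_{ij}|)^2\le Ch$.
- For distinct $i,j,k$, the terms containing $r''$ have second moment at most $Cn^{-2}\sum_{i,j,k}N_{ij}^2\le C/n$.

This proves (C.8). Together with (C.7), it gives $\sup|v_\eta^\top N\epsilon_\eta|=o_p(1)$.

**Step 4 (conclusion).** Drop the subscript $\tilde\eta$. We have $\hat e=\epsilon+t+x$ with $x=v+\beta-m\mathbf 1$, where $m=\mathbb P_n(\epsilon+t+v+\beta)$. By (C.5) and (C.8), $|m|\le\|\beta\|_n+O_p(n^{-1/2})$. This proves (C.1).

If $\sqrt h|\beta|^2=o_p(1)$, then $\sqrt h|x|^2=o_p(1)$. The operator norm bound gives $x^\top Nx=o_p(1)$ and $t^\top Nx=o_p(\Lambda_n^{1/2})$. By (C.5),
$$t^\top N\epsilon=O_p(h^{1/4}\Lambda_n^{1/2}),\qquad m\mathbf 1^\top N\epsilon=m\,O_p(\sqrt{nh})=o_p(1).$$
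Expanding $\hat e^\top N\hat e$ and applying Steps 2 and 3 proves (C.2). ∎

The proof uses only that $t$ is nonrandom, bounded and centered. A nonrandom centered bias may therefore be moved from $\beta$ into $t$.

## Appendix D. Proof of Theorem 3.1

Take $\mathcal E_n$ to be a ball around $\bar\eta$ in $\mathcal F_\pi\times\mathcal F_\mu$, shrinking so slowly that it contains $\hat\eta$ with probability tending to one. Under (a) or (b), the expansion (C.2) applies.

**The cross term.** Under (a), $|\beta_{\hat\eta}^\top N\epsilon_{\hat\eta}|\le|\beta_{\hat\eta}|\,|N\epsilon_{\hat\eta}|=o_p(1)$.

Under (b), the values of $n$ with $\rho_n^*=n^{-1/2}$ are covered by (a). For the others, $\rho_n^*\le(nh)^{-1/(2-p)}$. Choose $\rho_n=o(\rho_n^*)$ with $P(\|\beta_{\hat\eta}\|_\infty\le\rho_n)\to1$, and restrict suprema to those $\eta\in\mathcal E_n$ with $\|\beta_\eta\|_\infty\le\rho_n$. Then $|(N\beta_\eta)_j|\le C\sqrt h\rho_n$. For any vector $b$, Cauchy–Schwarz gives
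$$\sum_jF_j^2(Nb)_j^2\le C\sum_ic_i^2b_i^2,\qquad c_i^2=\sqrt h\sum_j|N_{ij}|F_j^2,\qquad|c|^2\le Ch|F|^2.$$
Symmetrization given $\mathbf A$, followed by comparison, yields
$$E\sup|\beta_\eta^\top N\epsilon_\eta|\le CE\sup\Big|\sum_j\gamma_j(N\beta_\eta)_jF_jg_\eta(Z_j)\Big|\le C\sqrt{nh}\rho_n+CE\sup\sum_i\gamma_ic_i\beta_\eta(A_i).$$
By (2.1), $|\beta_\eta(a)-\beta_{\eta'}(a)|\le C(\|\pi-\pi'\|_a+\|\mu-\mu'\|_a)$. Covering the nuisance classes in $L_2(P_L\otimes Q)$ shows that $\{\beta_\eta\}$ has exponent $p$. Dudley's entropy bound makes the last term at most $CE|c|\int_0^{2\rho_n}\varepsilon^{-p/2}d\varepsilon$. The total is $O(\sqrt{nh}\,\rho_n^{1-p/2})=o(1)$, which proves the oracle property.

**The bootstrap.** Put $e_i^*=\zeta_i\hat e_i$, with average $\bar e^*$. Then
$$T_n^*-B_n=W^*(\hat e)-2\bar e^*\mathbf 1^\top Me^*+\bar e^{*2}\mathbf 1^\top M\mathbf 1.$$
The last two terms have conditional absolute mean at most $C\sqrt h\|\hat e\|_n^2$. Also $|\hat e_i|\le C(F_i+\mathbb P_nF)$. Validity follows from Proposition C.1 and Lemma B.2. This argument requires of the bias only that $\|\beta_{\hat\eta}\|_n=o_p(1)$.

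**The centering.** Under the additional conditions, $\|\beta_{\hat\eta}\|_n=o_p(\sqrt h)$, and nothing more about the bias is used. Since $|\epsilon_\eta-\bar\epsilon|\le CF\|\eta-\bar\eta\|_\infty$ pointwise, (C.1) gives $\|\hat e-\bar\epsilon\|_n=o_p(\sqrt h)$. By Lemma B.1(b),
$$B_n=\sum_iM_{ii}\bar\epsilon_i^2+o_p(1)=h^{-1/2}K^{(2)}(0)\,\mathbb P_n(q\bar\epsilon^2)+O_p\{(nh^2)^{-1/2}+\sqrt h\}+o_p(1).$$
The Marcinkiewicz–Zygmund law gives $(\mathbb P_n-P)(q\bar\epsilon^2)=o_p(n^{-1/3})=o_p(\sqrt h)$. Thus $B_n=b_{0h}+o_p(1)$. ∎

## Appendix E. Proof of Theorem 3.2

The bias vanishes, so (i) implies (ii) by Theorem 3.1.

Assume (ii). Fix $Q$ and a positive sequence $\delta_n\to0$, and let $\mathcal G_n=\{\mu\in\mathcal G:\|\mu\|_2<\delta_n\}$. Let $\Pi$ be the centering matrix and $\mathbf Y$ the vector of outcomes. Then $\hat e(1,\mu)=\Pi(\mathbf Y-\mu)$, so
$$U_n(1,-\mu)-U_n(1,\mu)=4c^\top\mu,\qquad c=\Pi N\Pi\mathbf Y.$$
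Put $D_n=\sup_{\mathcal G_n}c^\top\mu\ge0$, and choose $\hat\mu\in\mathcal G_n$ measurably with $c^\top\hat\mu\ge D_n/2$. By (ii), the ordered variables $U_n(1,\hat\mu)\le U_n(1,-\hat\mu)$ have the same limit law. The difference of their arctangents is nonnegative with mean tending to zero. By tightness, $D_n\to_p0$.

We next show that $c$ is spread over many coordinates. Let $y=N\mathbf Y$. Admissibility gives $|c-y|=O_p(\sqrt h)$ and $nE\sum y_i^4\le C$. Given $\mathbf A$, the variable $|y|^2$ has mean $\sum N_{ij}^2\to_pV/2$ and variance $O(h)$. Apply the Paley–Zygmund inequality to the numbers $ny_i^2$. For some $\kappa>0$ and all large $n$, with probability at least $1/2$, we have $|c|\le C$ and at least $\kappa n$ coordinates with $|c_i|\ge\kappa/\sqrt n$.

Condition on such a $c$. It is independent of the $L_i$ and sums to zero, so we may replace $\mu$ by $\mu-Q\mu$ in $D_n$. Symmetrization and contraction give
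$$E(D_n\mid c)\ge\frac\kappa{2\sqrt n}E\sup_{\mathcal G_n}\Big|\sum_{i\le\lceil\kappa n\rceil}\zeta_i\{\mu(L_i)-Q\mu\}\Big|\ge\frac{\kappa}{4\lceil1/\kappa\rceil}E\sup_{\mathcal G_n}|\mathbb G_n\mu|.$$
Efron–Stein gives $\operatorname{Var}(D_n\mid c)\le C$. By Paley–Zygmund, $D_n\to_p0$ therefore forces $E\sup_{\mathcal G_n}|\mathbb G_n\mu|\to0$.

This holds for every $\delta_n\to0$. Since $(\mu-\mu')/2\in\mathcal G$ for $\mu,\mu'\in\mathcal G$, the empirical process is asymptotically equicontinuous. Since $\delta_n\mathcal G/C\subset\mathcal G_n$, we also have $\delta_nE\sup_{\mathcal G}|\mathbb G_n\mu|\to0$ for every $\delta_n\to0$, so this expectation is bounded. The finite-dimensional central limit theorem and Sudakov's minoration then make $\mathcal G$ totally bounded in the variance metric. The means $Q\mu$ are bounded, so it is totally bounded in $L_2(Q)$ as well. Hence $\mathcal G$ is $Q$-Donsker. ∎

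## Appendix F. Proof of Theorem 3.3

Let $L$ and $A$ be uniform on $[0,1]$ and $Y$ standard normal, all independent. Then $\pi_0=1$ and $\mu_0=0$. Take $\bar\pi(l,a)=\chi(a-l)$, where $\chi$ is one plus a cosine of period one and amplitude $\sqrt3/2$. Thus $\int_0^1\chi=1$ and $\int_0^11/\chi=2$.

Let $\mathcal F_\pi=\{\bar\pi\}$, and let $\mathcal F_\mu$ be a sufficiently large Hölder ball of order $1/p$ of functions of $a$. It has exponent $p$ (VW, Theorem 2.7.1). If $\hat\mu=-u(a)$, then (2.1) gives $\beta_{\hat\eta}=u$. Also $\bar\mu=0$ and $\bar\epsilon_i=Y_i/\bar\pi_i$, where $\bar\pi_i=\bar\pi(X_i)$.

We construct $u$ with $\|u\|_\infty\le\rho_n$ and
$$U_n\ge W_n+d_n+o_p(1),\tag{F.1}$$
where $d_n$ is nonrandom, $\liminf d_n>0$, and $d_n\to\infty$ if $\rho_n/\rho_n^*\to\infty$. The bootstrap remains valid because $\|\hat e-\bar\epsilon\|_n\to_p0$, so (F.1) proves the theorem. Since $h\asymp n^{-\nu}$, there are only two cases.

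**Case 1: $\rho_n^*\asymp(n\sqrt h)^{-1/2}$.** Take $u(a)=\rho_n(2a-1)$, and move this nonrandom bias into $t$ in (C.2). Lemma B.1(c) gives $u^\top Nu=n\sqrt h\rho_n^2\{1/3+o_p(1)\}$. Thus (F.1) holds with $d_n=n\sqrt h\rho_n^2/4$.

**Case 2: $n\sqrt h\rho_n^{*2}\to0$.** We may decrease $\rho_n$ so that $n\sqrt h\rho_n^2\to0$, while keeping the hypotheses on $\rho_n/\rho_n^*$. Divide $[0,1]$ into $m=\lfloor\min(\rho_n^{-p},h^{-1})\rfloor$ equal cells. Let $0\le\psi\le1$ be smooth, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Put $\psi_k(a)=\psi(ma-k+1)$ and
$$u=\rho_n\sum_{k=1}^mS_k\psi_k,\qquad S_k=\operatorname{sign}\sum_j\psi_k(A_j)Y_j.$$
Since $\rho_nm^{1/p}\le1$, we have $-u\in\mathcal F_\mu$.

By definition of the pseudo-outcomes, $\hat e=\hat e(\bar\eta)+x+b\mathbf 1+z$, where $x_i=u(A_i)(1/\bar\pi_i-1)$, $|b|\le C\rho_n$ and $|z|=O_p(\rho_n)$. Proposition C.1 gives $|\hat e(\bar\eta)-\bar\epsilon|=O_p(1)$ and $U_n(\bar\eta)=W_n+o_p(1)$. Hence
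$$U_n=U_n(\bar\eta)+2x^\top N\bar\epsilon+O_p(\sqrt{nh}\rho_n+n\sqrt h\rho_n^2)=W_n+2\rho_n\sum_kS_kQ_k+o_p(1),$$
where $Q_k=\sum_{i,j}\psi_k(A_i)(1/\bar\pi_i-1)N_{ij}Y_j/\bar\pi_j$.

Given $\mathbf A$, the variable $S_kQ_k$ depends only on observations in cells $k-2,\dots,k+2$. Its second moment is at most $Ch|\psi_k|^2$. The conditional variance of $\rho_n\sum_kS_kQ_k$ is therefore $O(nh\rho_n^2)=o(1)$. Since $E(S_kY_j\mid\mathbf A)=E|\gamma_1|\,\psi_k(A_j)/|\psi_k|$, its conditional mean is
$$2E|\gamma_1|\,\rho_n\sum_k\psi_k^\top N\psi_k/|\psi_k|.\tag{F.2}$$

By Lemma B.1(a), with probability tending to one, $|\psi_k|^2\asymp n/m$ for all $k$. Moreover, every dose $A_i$ in the middle half of a cell has at least $c_0nh$ other doses $A_j$ in that middle half with $K^{(2)}\{(A_i-A_j)/h\}\ge c_0$. With $M^0_{ij}\ge0$ in place of $N_{ij}$ for $i\ne j$, the expression (F.2) is thus at least $c_0\rho_n\sqrt{nhm}$. By Lemma B.1(b), the replacement error is $O(\bar z\rho_n\sqrt{nhm})$. So (F.1) holds with
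$$d_n\asymp\rho_n\sqrt{nhm}\asymp\min\big(\sqrt n\rho_n,\sqrt{nh}\,\rho_n^{1-p/2}\big)\ge\min\big\{\rho_n/\rho_n^*,(\rho_n/\rho_n^*)^{1-p/2}\big\}.$$

**Two-fold cross-fitting.** Case 1 is unchanged. In Case 2, compute the signs used at $i$ from the other half of the sample, and split $Q_k$ according to the half containing $i$. The expansion and the variance bound are unchanged. In (F.2), only pairs from opposite halves remain, and $|\psi_k|$ is computed on the half containing $j$. Lemma B.1(a) holds in each half, so the same lower bound follows. ∎

## Appendix G. Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* Write $N=\sum_IN^I$, where $N^I$ keeps the pairs assigned to $I$. Condition on the data outside $I$. Then $\hat\eta_I$ is nonrandom and $N^I$ is admissible for the subsample $I$. By passing to subsequences, we may assume that the hypotheses on $\hat\eta_I$ hold almost surely.

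Proposition C.1 applies with $\mathcal E_n=\{\bar\eta,\hat\eta_I\}$, and Markov's inequality gives $\sqrt h|\beta_{\hat\eta_I}|^2=o_p(1)$ on $I$. The bias vector now depends only on the doses. By (C.5), the cross term is $O_p(\sqrt h|\beta_{\hat\eta_I}|)=o_p(1)$. Summing (C.2) over $I$ proves the oracle property. For the bootstrap, apply (C.1) and Lemma B.2(b) to each $N^I$, sum, and apply Lemma B.2(a). ∎

*Proof of Theorem 3.5.* Let $\phi$ range over differences of two members of either class. Symmetrization, comparison and Lemma A.1 show that $\|\phi\|_n^2$ is uniformly within $O_p(n^{-1/2})$ of its mean. The same is true of $n^{-1}\sum_i\|\phi\|_{A_i}^2$, by Jensen's inequality as in Step 1 of Appendix C. The two means are comparable by Assumption I. Hence, uniformly in $\phi$,
$$\|\phi\|_2^2+\frac1n\sum_i\|\phi\|_{A_i}^2\le C\|\phi\|_n^2+O_p(n^{-1/2}).\tag{G.1}$$
Let $\tilde\eta$ attain $U_n^\circ$ to within $1/n$. By (G.1), $\|\tilde\eta-\bar\eta\|_2\to_p0$.

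For (i), suppose the hypothesis holds for $\mu$; the other case is the same. By (2.2) and (G.1), both $\|\beta_{\hat\eta}\|_n$ and $\|\beta_{\tilde\eta}\|_n$ are $o_p(1)$. The bootstrap is therefore valid, by Appendix D. With probability tending to one, $U_n^\circ\le U_n(\hat\pi,\mu_0)$. The pair $(\hat\pi,\mu_0)$ has zero bias and converges to $\bar\eta$, so Theorem 3.1(a) proves the level bound.

Under a fixed alternative, Proposition C.1 gives $\|\hat e(\tilde\eta)-\bar\epsilon-t\|_n=o_p(1)$. The operator norm bound and Lemma B.1(c) then give $U_n^\circ/(n\sqrt h)\to_p\int t^2w>0$, while $\hat c_\alpha=O_p(1)$.

For (ii), suppose $\tilde\eta=(\hat\pi,\tilde\mu)$. By (2.2) and (G.1),
$$\|\beta_{\tilde\eta}\|_n\le Cr_n^\infty\{s_n^\infty+O_p(n^{-1/4})\}=o_p(n^{-1/2}).$$
The other branch of the minimum is symmetric. Theorem 3.1(a) thus applies to both $\tilde\eta$ and $\hat\eta$. ∎

## References

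Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. *Biometrika* 104.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75.

de la Peña, V. H. and Giné, E. (1999). *Decoupling*. Springer.

Doss, C. R., Weng, G., Wang, L., Moscovice, I. and Chantarat, T. (2024). A nonparametric doubly robust test for a continuous treatment effect. *Ann. Statist.* 52, 1592–1615. arXiv:2202.03369.

Dudley, R. M. (1987). Universal Donsker classes and metric entropy. *Ann. Probab.* 15.

Escanciano, J. C. (2026). Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382.

Escanciano, J. C. and Terschuur, J. R. (2022). Debiased machine learning U-statistics. arXiv:2206.05235.

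Giné, E. and Zinn, J. (1991). Gaussian characterization of uniform Donsker classes of functions. *Ann. Probab.* 19.

Ham, D., Wu, S. and Cui, Y. (2026). Debiased inference for proximal dose-response function. arXiv:2608.00404.

Härdle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.* 21.

Hudson, A., Geng, E. H., Odeny, T. A., Bukusi, E. A., Petersen, M. L. and van der Laan, M. J. (2024). An approach to nonparametric inference on the causal dose–response function. *J. Causal Inference* 12.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* 2.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *J. R. Stat. Soc. B* 79.

Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.* 67.

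Maurer, A. (2016). A chain rule for the expected suprema of Gaussian processes. *Theoret. Comput. Sci.* 650.

Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* 9.

Sun, A. and Dubey, P. (2026). Neyman-orthogonal kernel tests for equality of regression functions with implications for causal inference. arXiv:2612.25940.

Takatsu, K. and Westling, T. (2025). Debiased inference for a covariate-adjusted regression function. *J. R. Stat. Soc. B* 87.

van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Westling, T. (2022). Nonparametric tests of the causal null with nondiscrete exposures. *J. Amer. Statist. Assoc.* 117.
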